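\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Two-Profile Proof of Prediction Instability\\in Machine Learning Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kedziora proved that a nondegenerate ensemble of unconstrained learners on three or more labels must violate insertion/deletion consistency, ensemble unanimity, or model choice reversal. His argument adapts a proof of Arrow's theorem and takes three lemmas and seven steps. In this note we prove the theorem in one paragraph, directly from the definitions, by comparing scores at which every model is tied with scores at which every model favors the same label. The proof gives more than the original: two labels suffice, and neither nondegeneracy nor insertion/deletion consistency plays any part. Because it relies on the way model choice reversal treats ties, we also give a second, one-lemma proof that remains valid when ties are forbidden or when model choice reversal is weakened to Arrow's independence condition.
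\end{abstract}

\section{Introduction}
\noindent An ensemble turns the scores of several models into one decision, and its users would like that decision to be explained by what the models said. Kedziora \cite{kedziora} formalized this wish as a list of axioms and showed that they cannot all hold. Two of them are that the ensemble follows its models when they agree, and that it gives up a strict choice between two labels only when some model reverses its own ranking of them.

To see that these two requirements already conflict, consider three decision trees that score two classes at three inputs, as in Table \ref{table:example}.

\begin{table}[htbp]
\caption{Scores for (class 1, class 2)}
\label{table:example}
\centering
\begin{tabular}{cccc}
Input & tree 1 & tree 2 & tree 3\\
\hline\hline
$x_0$ & (0.5, 0.5) & (0.5, 0.5) & (0.5, 0.5)\\
$x_1$ & (0.6, 0.4) & (0.7, 0.3) & (0.8, 0.2)\\
$x_2$ & (0.4, 0.6) & (0.3, 0.7) & (0.2, 0.8)
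\end{tabular}
\end{table}

\noindent Agreement among the trees forces the ensemble to reject class 2 at $x_1$ and class 1 at $x_2$. No tree reverses its ranking in passing from either input to $x_0$, where it merely becomes undecided. Both rejections must therefore persist at $x_0$, and the ensemble \textit{has nothing left to predict}.

In this note we show that this example contains a complete proof of the Aggregated--Prediction Instability Theorem of \cite{kedziora}, with its definitions unchanged. We then show that a short proof is still available if the definitions are altered to exclude the example.

After a review of earlier work, Section II recalls the framework, Section III presents the two-profile argument, Section IV draws out its consequences, and Section V treats the altered definitions. The appendix holds the proofs, none of which relies on an outside result.

\subsection{Related Work}
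\noindent The instability theorem descends from Arrow's impossibility theorem \cite{arrow}. Axioms from social choice were applied to ensembles earlier by Pennock et al.\ \cite{pennock}. The proof in \cite{kedziora}, which is the only earlier proof of the instability theorem that we know, first derives transitivity and an independence property. It then runs the pivotal voter argument of Barber\`a \cite{barbera} and Geanakoplos \cite{geanakoplos} in the form given by Fey \cite{fey}. That last stage could be shortened by substituting the brief proofs of Sen \cite{sen} or Yu \cite{yu}; see \cite{dantoni,bonifacio} for more recent approaches. Every such route still contains a proof of Arrow's theorem, and our main argument does not.

We draw on three earlier ideas. First, model choice reversal is adapted from the preference reversal property of Eliaz \cite{eliaz}. Eliaz works with linear orders while \cite{kedziora} admits ties, and this difference is what our main proof uses.\footnote{For a related principle developed for weak orders, see \cite{bbmn}.} Second, testing a monotonicity-like axiom at a profile of total indifference is a familiar device. We know it in connection with Saijo's theorem \cite{saijo} on constant Maskin monotonic choice functions, and we claim only its application to the present theorem. Third, the construction in Section V is that of Sen's group contraction lemma \cite{sen}, also presented in \cite{miku}. We state it for a single pair of labels and allow one group to be empty, which makes a separate proof of Sen's field expansion lemma unnecessary. Given the size of the literature on Arrow's theorem, we make no claim of priority for that shortcut.

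\section{Framework}
\noindent The definitions in this section are those of \cite{kedziora} in lighter notation. Let $Y$ be a finite or infinite set of \textit{labels} and let $X$ be a feature space.

\subsection{Model Ensembles}
\noindent There are $m\geq2$ models. Model $j$ has a scoring function $s_j:X\to S_j(Y)\subseteq\mathbb{R}^Y$, and together these give a map
\[
s=(s_1,\dots,s_m):X\to S(Y)=\prod_{j=1}^m S_j(Y).
\]
We call $z\in S(Y)$ a \textit{profile} and write $z_j(y)$ for the score that model $j$ gives to label $y$.

\begin{definition}
An \textbf{ensemble choice aggregator} $C$ assigns to each nonempty $Y^*\subseteq Y$ and each profile $z$ a nonempty set $C(Y^*,z)\subseteq Y^*$.
\end{definition}
\noindent In \cite{kedziora} the set $C(Y^*,z)$ must also contain every label that loses no two-way comparison within $Y^*$. Our proofs hold with or without that requirement.

\subsection{Model Capacity Properties}
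\begin{definition}\label{def:unconstrained}
Model $j$ is an \textbf{unconstrained learner} if, for every complete and transitive relation $R$ on $Y$, there is $z_j\in S_j(Y)$ such that $y\,R\,y'\iff z_j(y)\geq z_j(y')$ for all $y,y'\in Y$.
\end{definition}
\noindent These relations are the weak orderings, so ties are included.\footnote{Tied scores also appear explicitly in Step 2 of the original proof.} Since $S(Y)$ is a product, any assignment of weak orderings to unconstrained learners is realized by a profile.

\begin{definition}
A set $S^*\subseteq S(Y)$ is \textbf{observable by $s$} if $S^*\subseteq s(X)$.
\end{definition}

\subsection{Aggregator Properties}
\noindent In the following definitions $y,y'$ range over distinct labels and $z,z'$ over profiles.

\begin{definition}\label{def:idc}
$C$ is \textbf{insertion/deletion consistent} if $C(Y_1,z)=Y_1\cap C(Y_2,z)$ whenever $Y_1\subseteq Y_2\subseteq Y$ and this intersection is nonempty.
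\end{definition}

\begin{definition}\label{def:nondeg}
$C$ is \textbf{nondegenerate} if there is no model $j$ for which $z_j(y)>z_j(y')$ always implies $C(\{y,y'\},z)=\{y\}$.
\end{definition}

\begin{definition}\label{def:unanimity}
$C$ satisfies \textbf{ensemble unanimity} if $C(\{y,y'\},z)=\{y\}$ whenever $z_j(y)>z_j(y')$ for every $j$.
\end{definition}

\begin{definition}\label{def:mcr}
$C$ \textbf{respects model choice reversal} if, whenever $C(\{y,y'\},z)=\{y\}$ and $y'\in C(\{y,y'\},z')$, some model $j$ has both $z_j(y)>z_j(y')$ and $z'_j(y)<z'_j(y')$.
\end{definition}

\noindent A property holds \textit{on} a set $S^*\subseteq S(Y)$ if it holds with its profiles restricted to $S^*$. Otherwise it is \textit{violated on} $S^*$.

\section{A Two-Profile Instability Theorem}
\noindent Our target is the main result of \cite{kedziora}:

\begin{theorem}[Aggregated--Prediction Instability]\label{thm:original}
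Let $|Y|\geq3$, let every model be an unconstrained learner, and let $C$ be a nondegenerate ensemble choice aggregator. Then:
\begin{enumerate}
\item On some $S^*\subseteq S(Y)$, $C$ violates insertion/deletion consistency, ensemble unanimity, or model choice reversal.
\item This $S^*$ is observable by $s$ whenever $s$ is surjective.
\end{enumerate}
\end{theorem}

The idea is to let the aggregator move first. We show it two labels that every model scores equally, and it must choose at least one. We then show it a profile at which every model favors the other. If it does not follow the models, it violates unanimity. If it does follow them, its choice differs between the two profiles although no model has reversed itself. Formally:

\begin{theorem}[Two-Profile Instability]\label{thm:main}
Let $|Y|\geq2$, let every model be an unconstrained learner, and let $C$ be any ensemble choice aggregator. Then:
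\begin{enumerate}
\item On some two-element set $S^*\subseteq S(Y)$, $C$ violates ensemble unanimity or model choice reversal.
\item This $S^*$ is observable by $s$ whenever $s$ is surjective.
\end{enumerate}
\end{theorem}

\noindent Theorem \ref{thm:main} assumes less than Theorem \ref{thm:original} and concludes more. Its proof, the first paragraph of the appendix, is therefore a proof of both.

\section{Implications and Discussion}
\noindent The short proof makes it easy to see what the theorem depends on.

\subsection{Two profiles are the fewest possible}
\noindent Take $Y$ finite and $S_j(Y)=\mathbb{R}^Y$, and consider soft voting, which chooses the available labels with the largest average score. It is nondegenerate, insertion/deletion consistent, and unanimous. On a single profile it also respects model choice reversal, because the premise of Definition \ref{def:mcr} cannot hold with $z=z'$. Hence the set $S^*$ in Theorem \ref{thm:original} cannot in general have fewer than two elements.

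\subsection{Little model capacity is needed}
\noindent The proof uses Definition \ref{def:unconstrained} only to know that, for one fixed pair of labels, each model can score either label higher or tie them. This matters for regression. When $Y$ is uncountable no model is an unconstrained learner, since real scores cannot represent a well-ordering of $Y$: the gaps between the scores of successive labels would contain uncountably many distinct rationals. Theorem \ref{thm:original} is then vacuous, but our proof applies under the weaker assumption just stated.

\subsection{The conflict does not come from aggregation}
\noindent Theorem \ref{thm:main} applies even to an aggregator that copies one model. When that model moves from a strict ranking to a tie, the choice changes without the strict reversal that Definition \ref{def:mcr} demands. So Theorem \ref{thm:original}, as stated, does not distinguish an ensemble from a single model. There are two natural ways to recover that distinction: forbid tied scores, or let a move to or from a tie count as a change of mind. We take up both next.

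\section{Instability Without Reliance on Ties}
\noindent Call a profile \textit{tie-free} if no model gives two labels the same score. Throughout this section every model is an unconstrained learner, and $T$ is either $S(Y)$ or the set of its tie-free profiles. We replace model choice reversal by Arrow's independence of irrelevant alternatives.

\begin{definition}
$C$ satisfies \textbf{independence} if $C(\{y,y'\},z)=C(\{y,y'\},z')$ whenever each model compares $y$ with $y'$ in the same way (higher, equal, or lower) at $z$ and at $z'$.
\end{definition}

\noindent Model choice reversal implies independence. Indeed, if the two choices differ then, after renaming, the first is $\{y\}$ and the second contains $y'$, so some model's comparison has changed. The same is true if the last inequality of Definition \ref{def:mcr} is relaxed to $z'_j(y)\leq z'_j(y')$.

\begin{definition}
A possibly empty group of models $G$ \textbf{decides} an ordered pair $(a,b)$ of distinct labels if $C(\{a,b\},z)=\{a\}$ for every $z\in T$ with $z_j(a)>z_j(b)$ for all $j\in G$.
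\end{definition}

\noindent The argument rests on one fact: when a group that decides a pair is split in two, one of the parts decides a neighboring pair. Formally:

\begin{lemma}\label{lem:split}
Let $C$ satisfy insertion/deletion consistency and independence on $T$, and let $a,b,c$ be distinct labels. If $A\cup B$ decides $(a,c)$, then $A$ decides $(a,b)$ or $B$ decides $(b,c)$.
\end{lemma}

\noindent Splitting into nonempty parts shrinks a deciding group to a single model. Splitting off the empty group, which decides nothing under unanimity, then spreads that model's authority to every pair. This gives Arrow's theorem in the language of ensembles:

\begin{theorem}\label{thm:robust}
Let $|Y|\geq3$ and let $C$ be nondegenerate on $T$. Then $C$ violates insertion/deletion consistency, ensemble unanimity, or independence on $T$.
\end{theorem}

\noindent Taking $S^*=T=S(Y)$ proves Theorem \ref{thm:original} a second time. In Theorem \ref{thm:robust} both hypotheses are needed. For finite $Y$, choosing the available labels that model 1 scores highest satisfies all three properties. With two labels, majority voting satisfies all three and is nondegenerate.

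\section{Conclusion}
\noindent We have proved the Aggregated--Prediction Instability Theorem from two labels and two profiles, with no transitivity argument and no search for a critical model. This is possible because unanimity and model choice reversal are incompatible as soon as all models can tie. If ties are excluded or the reversal axiom is relaxed, the tradeoff described in \cite{kedziora} between using several models and choosing stably still holds, and it follows from a single lemma on splitting groups of models.

\section*{Appendix}

\noindent\textbf{Proof of Theorems \ref{thm:original} and \ref{thm:main}.}
\begin{proof}
Since the models are unconstrained learners, there is a profile $z'$ at which each model scores all labels equally. Take two distinct labels. Choices are nonempty, so we may name them $y$ and $y'$ with $y'\in C(\{y,y'\},z')$. Again since the models are unconstrained, there is a profile $z$ with $z_j(y)>z_j(y')$ for every $j$. Put $S^*=\{z,z'\}$. If $C(\{y,y'\},z)\neq\{y\}$, then ensemble unanimity is violated on $S^*$. If $C(\{y,y'\},z)=\{y\}$, then model choice reversal is violated on $S^*$, because no model has $z'_j(y)<z'_j(y')$. This proves 1). If $s$ is surjective then $S^*\subseteq S(Y)=s(X)$, which proves 2).
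\end{proof}

\noindent The remaining proofs are needed only for Section V.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:split}.}
\begin{proof}
Suppose that $A$ does not decide $(a,b)$ and $B$ does not decide $(b,c)$. Then there are $u,v\in T$ such that
\begin{align*}
u_j(a)>u_j(b)\text{ for all }j\in A,&\quad b\in C(\{a,b\},u),\\
v_j(b)>v_j(c)\text{ for all }j\in B,&\quad c\in C(\{b,c\},v).
\end{align*}
For each model $j$, place $a$ relative to $b$ as in $u_j$, and place $c$ relative to $b$ as in $v_j$. This determines a weak ordering of the three labels unless $a$ and $c$ lie strictly on the same side of $b$, in which case put $a$ above $c$. Rank all other labels below these three, without ties. The orderings are realized by a profile $z$, which is tie-free if $u$ and $v$ are, so $z\in T$.

At $z$ every model in $A$ has $a$ above $b$, and hence $a$ strictly first among the three. Every model in $B$ has $c$ below $b$, and hence $c$ strictly last among the three. So all models in $A\cup B$ score $a$ above $c$.

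By independence, $b\in C(\{a,b\},z)$ and $c\in C(\{b,c\},z)$. Let $K=C(\{a,b,c\},z)$. By Definition \ref{def:idc}, $a\in K$ implies $b\in K$, and $b\in K$ implies $c\in K$. As $K$ is nonempty, $c\in K$. Definition \ref{def:idc} now gives $c\in C(\{a,c\},z)$, so $A\cup B$ does not decide $(a,c)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:robust}.}
\begin{proof}
Suppose that all three properties hold on $T$. By unanimity, the group of all models decides every pair and the empty group decides none. Take a smallest group that decides some pair, say $(a,c)$. It is nonempty, and by Lemma \ref{lem:split} it is not the union of two smaller groups, so it is a single model $\{j\}$.

Apply the lemma with $(A,B)=(\{j\},\emptyset)$ and with $(A,B)=(\emptyset,\{j\})$. It shows that if $\{j\}$ decides a pair, it still does so after either entry is replaced by a label outside the pair. Such replacements lead from $(a,c)$ to any pair $(p,q)$ of distinct labels. If $q\neq a$, use
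\[
(a,c)\to(a,q)\to(p,q),
\]
omitting any step that changes nothing. If $q=a$, first replace $a$ by a third label and then proceed in the same way. Thus $\{j\}$ decides every pair, contradicting nondegeneracy on $T$.
\end{proof}

\end{document}
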